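\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[square,numbers]{natbib}
\usepackage{amssymb,amsthm,amsmath,bm,mathtools}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\CS}{\mathcal C}
\newcommand{\mg}{\bm g}
\newcommand{\mb}{\bm b}
\newcommand{\mx}{\bm x}
\newcommand{\my}{\bm y}
\newcommand{\mz}{\bm z}
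\newcommand{\mxi}{\bm\xi}

\title{Optimal Certificates for Stochastic Gradient Descent\\ via Two-Replica Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trajectory of stochastic gradient descent (SGD) supports anytime-valid certificates of stationarity. We determine how tight such a certificate can be, trajectory by trajectory, for $L$-smooth nonconvex objectives. The gradient norms and function values that are compatible with the observed inner products of the stochastic gradients are described by an explicit semidefinite program of polynomial size. Up to an arbitrarily small change in $L$, every valid dimension-free confidence sequence must contain this set. A relaxation of the same program is a valid confidence sequence, and it becomes exact as the effective rank of the noise grows. We solve the program in closed form, up to a universal constant, for arbitrary stepsizes. The solution shows that a gradient of squared norm of order $L\eta_t\|g_t\|^2$ can be hidden in a run without changing any observed inner product or any function value. On a pure-noise trajectory the sharp constant is $\sqrt2-1$. Consequently, with stepsizes $\eta_0t^{-1/2}$ and high-dimensional Gaussian noise, valid dimension-free stopping rules need order $\varepsilon^{-4}$ iterations even on the easiest objectives, including constant ones. A simple online rule matches this bound and certifies the current iterate without additional gradient evaluations.
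\end{abstract}

\section{Introduction}
\label{sec:intro}

A user who watches SGD sees one noisy gradient at each iterate and never sees the true one. Any decision to stop must be inferred from this record. Aolaritei and Jordan~\cite{AJ} showed that the inference can be made rigorous: the record yields an upper confidence bound on a weighted average of the squared gradient norms, valid at all times simultaneously. Later work has made such bounds more responsive to the observed run~\cite{ALBJ,BR,muon}. The hope behind this program is that an easy problem will produce a trajectory that proves it to be easy, so that the run can end long before the worst-case horizon.

Each of these certificates starts from one particular descent inequality and bounds the martingale term in it. When the resulting number is large, the user cannot tell why. The gradient may be large, the inequality may be wasteful, or the trajectory may not contain the evidence. Worst-case lower bounds do not separate these cases, since they concern a hard instance and say nothing about the run at hand. We therefore ask:

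\begin{center}
\emph{What is the best certificate that a given SGD trajectory can support?}
\end{center}

We answer this question for smooth nonconvex objectives. The main idea is to compare the run with a second, unobserved run that shares its past up to some time and then continues independently. Smoothness constrains the gradients of these two \emph{replicas}. We prove that, in high dimension, these constraints and unbiasedness account for everything that can be inferred. We then show that they leave room for a hidden gradient, and we determine its size on each trajectory.

\subsection{Problem formulation}

Let $f:\R^d\to\R$ be $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. We study the recursion
\[
x_1=0,\qquad x_{t+1}=x_t-\eta_tg_t,\qquad g_t=\nabla f(x_t)+\xi_t,
\]
with filtration $\F_t=\sigma(g_1,\dots,g_t)$.

\begin{assumption}[Stepsizes]
\label{as:steps}
The stepsizes are deterministic and satisfy $0<\eta_t\le1/(2L)$.
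\end{assumption}

\begin{assumption}[Stochastic gradients]
\label{as:noise}
For all $t\ge1$ and $u\in\R^d$, almost surely,
\[
\E[\xi_t\mid\F_{t-1}]=0,\qquad \E\big[\exp\ip{u}{\xi_t}\mid\F_{t-1}\big]\le\exp(\sigma^2\|u\|^2/2).
\]
\end{assumption}

Assumption~\ref{as:noise} is the noise model of~\cite{AJ}. The parameter $\sigma>0$ controls the noise in any one direction. The squared norm $\|\xi_t\|^2$ can be of order $d\sigma^2$, and we refer to $\|\xi_t\|^2/\sigma^2$ as the \emph{effective rank} of the noise. An \emph{$(L,\sigma)$-instance} consists of a dimension $d$, an $L$-smooth function, and a law of stochastic gradients satisfying Assumption~\ref{as:noise}. We assume no bound on $f$ or on its gradient.

At time $n$ the object of inference is the \emph{profile} $\pi_n=(a_t,h_t)_{t\le n}$, and the data are summarized by the Gram matrix $\Gamma_n$:
\[
a_t:=\|\nabla f(x_t)\|^2,\qquad h_t:=f(x_t)-f(x_1),\qquad \Gamma_n:=\big(\ip{g_s}{g_t}\big)_{s,t\le n}.
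\]
The profile contains the current squared gradient norm $a_n$. It also determines the average $\bar G_n=\sum_{t\le n}\eta_ta_t/\sum_{t\le n}\eta_t$ studied in~\cite{AJ}. The Gram matrix determines the trajectory up to an orthogonal transformation.

\subsection{Contributions}

We compare certificates within the following class, with $\alpha\in(0,1)$ throughout.

\begin{definition}[Dimension-free confidence sequence]
\label{def:cs}
A sequence of sets $C_n(\Gamma_n)$, which may also depend on $L,\sigma,\alpha$ and the stepsizes, is a \emph{dimension-free confidence sequence} if $\PP(\forall n:\ \pi_n\in C_n(\Gamma_n))\ge1-\alpha$ on every $(L,\sigma)$-instance, in every dimension.
\end{definition}

This covers one-sided and two-sided bounds on any function of the profile. It also covers procedures that observe the exact values $h_t$, since a set $C(\Gamma,h)$ for $a$ defines the set $\{(a,h):a\in C(\Gamma,h)\}$. Remark~\ref{rem:side} treats procedures that know a lower bound on $f$ or that use coordinates.

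\medskip\noindent\textbf{Main contributions.}
\begin{itemize}
\item[(i)] \textbf{The optimal confidence sequence.} We define a set of profiles $\I_L(\Gamma)$ by a semidefinite program with $O(n^3)$ constraints. Every dimension-free confidence sequence contains $\I_{L_0}(\Gamma)$ for all $L_0<L$, at every $\Gamma$ and every noise level. A relaxation of the program is anytime-valid, and we bound its distance from optimality explicitly (Theorem~\ref{thm:main}).

\item[(ii)] \textbf{A closed form on each trajectory.} Whenever the data are compatible with smoothness $L/2$, the best upper certificate for $\|\nabla f(x_t)\|$ is, up to a universal factor and a term that vanishes with $\sigma$,
\[
\min_s\Big\{\sqrt{\ip{g_s}{g_{s+1}}+L\eta_s\|g_s\|^2}+L\|x_t-x_s\|\Big\},
\]
where the square root is replaced by $\|g_n\|$ for the last index (Theorem~\ref{thm:closed}). For pure noise we also find the sharp constant (Proposition~\ref{prop:sharp}).

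\item[(iii)] \textbf{Limits of early stopping.} In high dimension, and with total noise variance $v$, no valid dimension-free rule stops before $L\eta_tv\lesssim\varepsilon^2$, however easy the objective is (Theorem~\ref{thm:lower}). An online rule attains this scale as soon as the effective rank is logarithmic (Theorem~\ref{thm:upper}).
\end{itemize}

\subsection{Related work}

\noindent\textbf{Time-uniform inference.}
We use Ville's inequality~\cite{ville} and the normal mixture boundary; see~\cite{howard}. For the optimal confidence sequence we instead condition on an event and bound the resulting change of measure by its entropy. That device goes back to Marton~\cite{marton}.

\medskip\noindent\textbf{Interpolation and performance estimation.}
Describing smooth functions by pairwise inequalities~\cite{wells,ALM} and optimizing over Gram matrices is the method of performance estimation~\cite{DT,THG}. With exact gradients, guarantees computed from the observed history appear as accuracy certificates~\cite{NOR} and in subgame perfect methods~\cite{GSW}. Stochastic analyses in this tradition~\cite{TB,RCH,GS} bound the expected worst-case error before the run. We need a description that holds with high probability for the observed run, together with a converse for every feasible point.

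\medskip\noindent\textbf{Worst-case bounds and diagnostics.}
The rate $\varepsilon^{-4}$ for nonconvex SGD~\cite{GL} is optimal in the worst case~\cite{DS,arjevani}. Those lower bounds use functions on which stationary points are hard to \emph{find}. Ours apply also when every iterate is stationary. The statistic $\ip{g_s}{g_{s+1}}$ is Pflug's convergence diagnostic~\cite{pflug}, whose weaknesses are analyzed in~\cite{PDF}. Stopping when the iterates remain in a small ball was proposed in~\cite{FLZ}, and our online rule is an anytime-valid form of that idea.

\medskip\noindent\textbf{Closest related work.}
Aolaritei and Jordan~\cite{AJ} posed the problem and gave an upper confidence sequence for $\bar G_n$. Their lower bound concerns the normalization by $\sum_t\eta_t$ on one deterministic example. Further trajectory-dependent certificates are developed in~\cite{ALBJ,BR,muon}. To our knowledge, none of these works characterizes the best certificate available on a given run. G\"urb\"uzbalaban, Kutbay and Aybat~\cite{spectra} certify an individual point by drawing fresh gradients at that point. They also observe that applying Markov's inequality to the certificate of~\cite{AJ} certifies a sampled iterate at cost $\widetilde O(\varepsilon^{-4}\alpha^{-2})$. Our results identify the accuracy that can be certified without fresh gradients, and reach it with polylogarithmic dependence on $1/\alpha$.

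\subsection{Organization and notation}

\noindent\textbf{Organization.}
Section~\ref{sec:cs} presents the confidence sequences and their optimality. Section~\ref{sec:stop} treats stopping rules. Section~\ref{sec:proofs} proves the two main theorems. The remaining proofs and two supporting lemmas are in the Appendix.

\medskip\noindent\textbf{Notation.}
We write $u_+=\max\{u,0\}$, and $A\succeq B$ if $A-B$ is positive semidefinite. Bold letters denote vectors in the auxiliary Hilbert spaces of Definition~\ref{def:model}. In inequalities, $C$ and the constants hidden in $\lesssim$ are universal.

\section{Optimal Anytime-Valid Confidence Sequences}
\label{sec:cs}

We first characterize the optimal confidence sequence, then evaluate it, and finally give certificates that are cheap to compute online.

\subsection{Exact characterization}

Our starting point is the following extension theorem~\cite{wells,ALM}. Finitely many triples $(x_i,b_i,\varphi_i)\in\R^d\times\R^d\times\R$ satisfy $f(x_i)=\varphi_i$ and $\nabla f(x_i)=b_i$ for some $L$-smooth $f$ if and only if, for all $i,j$,
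\begin{equation}
\label{eq:interp}
4L\Big|\varphi_i-\varphi_j-\tfrac12\ip{b_i+b_j}{x_i-x_j}\Big|+\|b_i-b_j\|^2\le L^2\|x_i-x_j\|^2 .
\end{equation}
By~\cite{ALM}, one may take $f+\frac L2\|\cdot\|^2$ to be the convex envelope of
\[
x\mapsto\min_i\big\{\varphi_i+\ip{b_i}{x-x_i}+\tfrac L2\|x-x_i\|^2\big\}+\tfrac L2\|x\|^2 .
\]
The $i$th expression in braces is at least $\varphi_i-\|b_i\|^2/(2L)$, so this extension satisfies
\begin{equation}
\label{eq:inf}
\inf f\ge\min_i\big\{\varphi_i-\|b_i\|^2/(2L)\big\}.
\end{equation}

The next definition abstracts the second moments of a run. One should think of $H$ as a space of random vectors and of $P_k$ as conditional expectation given $\F_k$.

\begin{definition}[Admissible models]
\label{def:model}
A \emph{model} of length $n$ consists of real Hilbert spaces $H_0\subseteq\dots\subseteq H_n=H$, vectors $\mg_t\in H_t$ and $\mb_t\in H_{t-1}$, and numbers $\varphi_t$ with $\varphi_1=0$, for $1\le t\le n$. Let $P_k$ be the orthogonal projection onto $H_k$, let $P_k^\perp=I-P_k$, and put $\mx_t=-\sum_{s<t}\eta_s\mg_s$. The model has \emph{Gram matrix} $(\ip{\mg_s}{\mg_t})_{s,t}$, \emph{profile} $(\|\mb_t\|^2,\varphi_t)_t$, and \emph{bias} $\sum_t\|P_{t-1}\mg_t-\mb_t\|^2$.

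For a branching time $k$, the two replicas of $\my\in H$ are $\my^{(1)}=(P_k\my,P_k^\perp\my,0)$ and $\my^{(2)}=(P_k\my,0,P_k^\perp\my)$ in $H^3$. For $i\le j$ put
\begin{gather*}
D=\|\mx_i^{(1)}-\mx_j^{(2)}\|^2,\qquad B=\|\mb_i^{(1)}-\mb_j^{(2)}\|^2,\\
T=\varphi_i-\varphi_j-\tfrac12\ip{\mb_i^{(1)}+\mb_j^{(2)}}{\mx_i^{(1)}-\mx_j^{(2)}}.
\end{gather*}
The model is \emph{$L$-admissible} if
\begin{equation}
\label{eq:adm}
4L|T|+B\le L^2D\qquad\text{for all }0\le k\le n\text{ and }1\le i\le j\le n .
\end{equation}
We write $\I_L(\Gamma)$ for the set of profiles of $L$-admissible models with Gram matrix $\Gamma$ and zero bias.
\end{definition}

This is a semidefinite program. Set $P_{-1}=0$, and let $Q_k$ be the Gram matrix of the $2n$ vectors $(P_k-P_{k-1})\mg_t$ and $(P_k-P_{k-1})\mb_t$. Since $\ip{\my^{(1)}}{\mz^{(2)}}=\ip{\my}{P_k\mz}$, the Gram matrix, the profile, the bias and $D,B,T$ are linear in $(Q_0,\dots,Q_n,\varphi)$. Conversely, positive semidefinite matrices $Q_k$ define a model, by an orthogonal direct sum, whenever the rows for $\mg_t$ with $t<k$ and for $\mb_t$ with $t\le k$ vanish. There are $n+1$ blocks of size $2n$ and $O(n^3)$ linear constraints.

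To obtain a confidence sequence we allow a small bias. Define the observable quantities
\[
\ell_n:=\log\frac{2n(n+1)}\alpha,\qquad M_n:=\max_{t\le n}\|g_t\|+\sigma\sqrt{2\ell_n},\qquad
\rho_n:=2\sigma^2\Big(\ell_n+12n^2\log\frac{2nM_n}\sigma\Big).
\]
Let $\CS_n$ be the set of $(a,h)\in\R_+^n\times\R^n$ for which some $L$-admissible model with bias at most $\rho_n$ satisfies, for all $s,t\le n$,
\begin{equation}
\label{eq:Cn}
|\ip{\mg_s}{\mg_t}-\ip{g_s}{g_t}|\le\sigma^2,\qquad \big|\|\mb_t\|^2-a_t\big|\le\sigma^2,\qquad L|\varphi_t-h_t|\le\sigma^2 .
\end{equation}
Maximizing or minimizing $a_n$ or $\bar G_n$ over $\CS_n$ is again a semidefinite program.

\begin{theorem}[Optimal confidence sequence]
\label{thm:main}
Let the stepsizes satisfy Assumption~\ref{as:steps}.
\begin{enumerate}
\item[(i)] \emph{Validity.} On every $(L,\sigma)$-instance, $\PP(\forall n\ge1:\ \pi_n\in\CS_n)\ge1-\alpha$.

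\item[(ii)] \emph{Minimality.} Let $0<L_0<L$ and $(a,h)\in\I_{L_0}(\Gamma)$. For every $\sigma>0$ there is an $(L,\sigma)$-instance on which $\Gamma_n=\Gamma$ and $\pi_n=(a,h)$ almost surely, and
\[
\inf f-f(x_1)\ge\min_t\{h_t-a_t/(2L)\}.
\]
Its dimension is polynomial in $n$, $\max_t\Gamma_{tt}/\sigma^2$ and $L/(L-L_0)$. Hence every dimension-free confidence sequence satisfies $C_n(\Gamma)\supseteq\I_{L_0}(\Gamma)$ for every $\Gamma$. This part needs no upper bound on the stepsizes.

\item[(iii)] \emph{Tightness.} Suppose the observed matrix $\Gamma=\Gamma_n$ satisfies $\Gamma\succeq\gamma I$ with $\gamma>0$. Put
\[
\chi:=\Big(\rho_n+\frac{2n\sigma^2M_n^2}{\gamma}\Big)^{1/2},\qquad L':=L+\frac{16\chi}{\sqrt\gamma\,\min_{t\le n}\eta_t},
\]
and suppose $\chi\le\gamma/(8M_n)$. For every $(a,h)\in\CS_n$ with $\Gamma_{tt}-a_t\ge\gamma$ for all $t<n$, there is $(\tilde a,\tilde h)\in\I_{L'}(\Gamma)$ such that
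\[
\big|\sqrt{\tilde a_t}-\sqrt{a_t}\big|\le3\chi,\qquad |\tilde h_t-h_t|\le\frac{\sigma^2}L+\frac{n\sigma^2}\gamma|h_t|\qquad\text{for all }t\le n .
\]
The condition on $a$ holds throughout $\CS_n$ if $(1-L\eta_t)\Gamma_{tt}-\Gamma_{t,t+1}\ge2\gamma$ for all $t<n$.
\end{enumerate}
\end{theorem}

The conditions involving $\gamma$ say that the run is visibly noisy. For a fixed such $\Gamma$, we have $\chi\to0$ and $L'\to L$ as $\sigma\to0$, that is, as the effective rank grows. By parts (ii) and (iii), every profile that $\CS_n$ fails to exclude is then close to one that no dimension-free procedure, valid for a slightly larger smoothness constant, can exclude.

\begin{remark}[Additional information]
\label{rem:side}
Suppose it is known that $f(x_1)-\inf f\le\Delta$. One may then intersect $\CS_n$ with the constraints $h_t-a_t/(2L)\ge-\Delta$. By part (ii), no profile in $\I_{L_0}(\Gamma)$ that meets these constraints can be excluded.

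Access to coordinates does not remove the obstruction. Realize two profiles in $\I_{L_0}(\Gamma)$ with the same $h$ in a common dimension, with $f(x_1)=0$, and apply a uniformly random orthogonal map to each instance. Tuples with equal Gram matrices differ by an orthogonal map, so $(g_t,f(x_t))_{t\le n}$ has the same law in both cases. No test can distinguish them. \hfill$\clubsuit$
\end{remark}

\begin{remark}[Scope]
Parts (i) and (ii) hold at every noise level. Part (iii) is informative only when the effective rank is large compared with $n^2$. For long runs, Proposition~\ref{prop:online}(ii) attains the optimal order with only logarithmic effective rank, as shown in Section~\ref{sec:stop}. The instances in part (ii) have high dimension and state-dependent noise, and their Hessians need not be continuous. Our lower bounds do not address procedures that assume low dimension, additive noise or higher smoothness. \hfill$\clubsuit$
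\end{remark}

\subsection{Stationarity certificates in closed form}

Fix $n$ and $\Gamma$, which determines all distances $\|x_t-x_s\|$. Put $\lambda_s:=L\eta_s$ for $s<n$, and adopt the conventions $\lambda_n:=1$ and $\Gamma_{n,n+1}:=0$. Define
\begin{equation}
\label{eq:Phi}
q_s:=(\Gamma_{s,s+1}+\lambda_s\Gamma_{ss})_+,\qquad \Phi_t:=\min_{s\le n}\big\{\sqrt{q_s}+L\|x_t-x_s\|\big\}.
\end{equation}

\begin{theorem}[Hidden gradients]
\label{thm:closed}
Let the stepsizes satisfy Assumption~\ref{as:steps}.
\begin{enumerate}
\item[(i)] Every $(a,h)\in\I_L(\Gamma)$ satisfies $\sqrt{a_t}\le\Phi_t$ for all $t\le n$.
\item[(ii)] For every $(a,h)\in\I_{L/2}(\Gamma)$ there is $(\tilde a,h)\in\I_{0.99L}(\Gamma)$, with the same function values, such that
\[
\sqrt{\tilde a_t}\ge\Phi_t/129\quad\text{and}\quad a_t\le\tilde a_t\le a_t+\lambda_t\Gamma_{tt}\qquad\text{for all }t\le n .
\]
\end{enumerate}
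\end{theorem}

Combining part (ii) with Theorem~\ref{thm:main}(ii) gives a lower bound at each individual trajectory.

\begin{corollary}[Pathwise lower bound]
\label{cor:lower}
Suppose $\I_{L/2}(\Gamma)\ne\varnothing$. For any $\sigma>0$ and $\alpha<1$, every dimension-free upper confidence bound for $\|\nabla f(x_t)\|$ is at least $\Phi_t/129$ at $\Gamma$. Every such bound for $\bar G_n$ is at least $129^{-2}\sum_t\eta_t\Phi_t^2/\sum_t\eta_t$.
\end{corollary}

The hypothesis says that the data leave a factor of two of room in the smoothness bound. It holds for the expected Gram matrix of every run on an $(L/2)$-smooth function (Lemma~\ref{lem:model}). With high probability it also holds for the realized Gram matrix of a high-dimensional Gaussian run on an $(L/4)$-smooth function (Appendix~\ref{app:lower}).

We have not optimized the constant $129$. When the stochastic gradients are orthogonal, as for pure noise in high dimension, the sharp constant can be computed.

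\begin{proposition}[Sharp constant for pure noise]
\label{prop:sharp}
Let $\Gamma=vI_n$ with $v>0$ and $n\ge2$, let $\eta_t\equiv\eta$, and put $\lambda=L\eta$.
\begin{enumerate}
\item[(i)] Every $(a,h)\in\I_L(\Gamma)$ with $h_n\ge-\Delta$ satisfies
\[
\frac1{n-1}\sum_{t<n}a_t\le\lambda v\bigg(\sqrt{2+\frac{4L\Delta}{\lambda^2v(n-1)}}-1\bigg).
\]
\item[(ii)] For every $u\in(0,\sqrt2-1)$ and all sufficiently small $\lambda$, there is $L_0<L$ such that, for every $n$, the profile $a_t\equiv u\lambda v$, $h_t\equiv0$ belongs to $\I_{L_0}(\Gamma)$.
\end{enumerate}
\end{proposition}

Thus, for small steps and a known gap bound $\Delta\ge\eta v$, the best long-run certificate for $\bar G_n$ on this trajectory is $(\sqrt2-1)L\eta v$ in the limit of large effective rank. The certificate of~\cite{AJ} tends to $\frac12L\eta v$. Its noise term cannot be removed, even though the trajectory may come from a constant function.

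\subsection{Online certificates}

The following bounds need no optimization. For $s<t$, let
\[
S_{s,t}:=\sum_{j=s}^{t-1}\eta_j,\qquad V_{s,t}:=\sum_{j=s}^{t-1}\eta_j^2,\qquad R_{s,t}:=\max_{s\le j\le t}\|x_j-x_s\|,
\]
and define
\[
Z_{s,t}:=\sigma\sqrt{2V_{s,t}\log\frac{2s^2(s+1)^2V_{s,t}}{\alpha^2\eta_s^2}},\qquad
W_t:=\min_{s<t}\Big\{2LR_{s,t}+\frac{R_{s,t}+Z_{s,t}}{S_{s,t}}\Big\}.
\]

\begin{proposition}[Observable bounds for individual iterates]
\label{prop:online}
Let $f$ be $L$-smooth, let Assumption~\ref{as:noise} hold, and allow arbitrary positive predictable stepsizes. Each of the following holds with probability at least $1-\alpha$.
\begin{enumerate}
\item[(i)] With $e_s:=\sigma\sqrt{2\log(4s(s+1)/\alpha)}$, for all $s\ge1$ we have $\|\nabla f(x_s)\|\le\|g_s\|+e_s$ and
\[
\big|\|\nabla f(x_s)\|^2-\ip{g_s}{g_{s+1}}\big|\le L\eta_s\|g_s\|^2+e_s(2\|g_s\|+e_s).
\]
\item[(ii)] For all $t\ge2$, $\|\nabla f(x_t)\|\le W_t$.
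\end{enumerate}
\end{proposition}

By part (i), $\Phi_t$ becomes an anytime-valid certificate when $e_s(2\|g_s\|+e_s)$ is added to $q_s$. Part (ii) averages over a window and tolerates much lower effective rank.

\section{Anytime-Valid Stopping Rules}
\label{sec:stop}

Call a stopping time $\tau$ \emph{valid} if
\[
\PP\big(\tau<\infty,\ \|\nabla f(x_\tau)\|>\varepsilon\big)\le\alpha
\]
on every $(L,\sigma)$-instance. Call it \emph{dimension-free} if the event $\{\tau=n\}$ is determined by $\Gamma_n$. By Proposition~\ref{prop:online}(ii), the rule
\[
\tau_\varepsilon:=\inf\{t\ge2:W_t\le\varepsilon\}
\]
has both properties. It returns the current iterate and uses no bound on $f$ or $\nabla f$.

\subsection{Stopping-time complexity}

\begin{theorem}[Upper bound]
\label{thm:upper}
Consider an $(L,\sigma)$-instance with $\E[\|\xi_t\|^2\mid\F_{t-1}]\le v$, and let $\eta_t=\eta_0t^{-1/2}$ with $L\eta_0\le1/2$. For $t\ge4/(L\eta_0)^2$,
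\[
\PP(\tau_\varepsilon>t)\le\PP\big(\|\nabla f(x_t)\|>\varepsilon/6\big)+\frac{CL\eta_t\,(v+\sigma^2\log(t/\alpha))}{\varepsilon^2}.
\]
If moreover $f(x_1)-\inf f\le\Delta$, then for $n\ge8/(L\eta_0)^2$,
\[
\PP(\tau_\varepsilon>n)\le\frac{C}{\varepsilon^2\sqrt n}\Big(\frac\Delta{\eta_0}+L\eta_0\big(v\log n+\sigma^2\log(n/\alpha)\big)\Big).
\]
\end{theorem}

When $v\ge\sigma^2\log(t/\alpha)$, the rule therefore waits for two things: the gradient must be small, and the stepsize must fall to order $\varepsilon^2/(Lv)$. The second wait is necessary on every objective in the following sense.

\begin{theorem}[Lower bound on every objective]
\label{thm:lower}
Fix $L,v,G,\varepsilon>0$ and nonincreasing stepsizes satisfying Assumption~\ref{as:steps}. Fix $n$ with $L\eta_nv>(258\,\varepsilon)^2$. Run SGD on an $(L/4)$-smooth function $f:\R^d\to\R$ with $\|\nabla f(0)\|\le G$, using independent noise $\xi_t\sim N(0,\frac vdI_d)$. Then
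\[
\lim_{d\to\infty}\ \sup_f\ \sup_\tau\ \PP(\tau\le n)=0,
\]
where $\tau$ ranges over all dimension-free rules that are valid for some $\sigma>0$ and $\alpha<1$.
\end{theorem}

For $\eta_t=\eta_0t^{-1/2}$, no such rule stops before a constant multiple of $(L\eta_0v)^2\varepsilon^{-4}$ iterations, which matches Theorem~\ref{thm:upper}. This holds even if the rule is given the true value $\sigma^2=v/d$ and $f$ is constant.

\begin{remark}[One repeated gradient]
In the setting of Theorem~\ref{thm:lower}, the inner product of two independent gradients at the same point estimates $\|\nabla f\|^2$ with an error that vanishes as $d\to\infty$. One extra evaluation can thus certify what the whole trajectory cannot. In~\eqref{eq:Phi} this corresponds to a step with $\eta_s\to0$. \hfill$\clubsuit$
\end{remark}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:closed}}
\label{sec:proofs}

We first record some consequences of Definition~\ref{def:model}. For a triple $(k,i,j)$, write $X_t:=\|P_k^\perp\mx_t\|$. Then
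\begin{equation}
\label{eq:D}
D=\|P_k(\mx_i-\mx_j)\|^2+X_i^2+X_j^2,\qquad\text{so}\qquad 2X_iX_j\le D,\quad\|\mx_i-\mx_j\|^2\le2D .
\end{equation}
Taking $k=n$, and then $j=i$, in~\eqref{eq:adm} shows that an $L$-admissible model satisfies
\begin{equation}
\label{eq:lip}
\|\mb_i-\mb_j\|\le L\|\mx_i-\mx_j\|,\qquad \|P_k^\perp\mb_i\|\le LX_i .
\end{equation}
If a model is $L_0$-admissible and $L\ge L_0$, then
\begin{equation}
\label{eq:mono}
4L|T|+B\le LL_0D,
\end{equation}
so it is also $L$-admissible. Since $\mx_i,\mb_i\in H_{i-1}$, the quantities $D,B,T$ are the same for all $k\ge i-1$. Finally, the vectors $\mxi_t:=\mg_t-P_{t-1}\mg_t$ are mutually orthogonal.

\subsection{Proof of Theorem~\ref{thm:main}}

Steps 1 and 2 turn a run into a model. Step 3 turns a model into a run. Step 4 removes a small bias.

\medskip\noindent\textbf{Step 1: Conditioning produces a model.}

\begin{lemma}
\label{lem:model}
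On an $(L,\sigma)$-instance, let $A\in\F_n$ have positive probability. There is an $L$-admissible model with Gram matrix $\E[\Gamma_n\mid A]$, profile $\E[\pi_n\mid A]$, and bias at most $2\sigma^2\log(1/\PP(A))$.
\end{lemma}
\begin{proof}
Let $\QQ=\PP(\cdot\mid A)$, and let $H_k$ be the space of $\F_k$-measurable random vectors in $L^2(\QQ)$. Take $\mg_t=g_t$, $\mb_t=\nabla f(x_t)$ and $\varphi_t=\E_\QQ h_t$. The required moments are finite because the noise is sub-Gaussian and $\nabla f$ is Lipschitz.

Draw two runs from $\QQ$ that agree through time $k$ and are conditionally independent afterwards. The expected inner product of a vector $\my$ from the first run and a vector $\mz$ from the second is $\ip{\my}{P_k\mz}$. Apply~\eqref{eq:interp} to the $i$th iterate of the first run and the $j$th iterate of the second. Taking expectations and using Jensen's inequality gives~\eqref{eq:adm}.

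Let $\delta_t=\E_\QQ[\xi_t\mid\F_{t-1}]$, so that the bias is $\sum_t\E_\QQ\|\delta_t\|^2$. Put
\[
Y:=\sum_{t\le n}\Big(\frac{\ip{\delta_t}{\xi_t}}{\sigma^2}-\frac{\|\delta_t\|^2}{2\sigma^2}\Big).
\]
Since $\delta_t$ is predictable, Assumption~\ref{as:noise} gives $\E_\PP\mathrm e^Y\le1$, and hence $\E_\QQ\mathrm e^Y\le1/\PP(A)$. By Jensen's inequality, $\sum_t\E_\QQ\|\delta_t\|^2/(2\sigma^2)=\E_\QQ Y\le\log(1/\PP(A))$.
\end{proof}

\noindent\textbf{Step 2: Proof of validity.}
List the entries of $\Gamma_n$ on or above the diagonal, the numbers $a_t$, and the numbers $Lh_t$. This gives a vector with at most $3n^2$ coordinates. Divide each coordinate by $\sigma^2$ and round down, to obtain an integer vector $z_n$. Assign to each integer vector $z$ the weight $w(z)=\prod_i[3(1+|z_i|)^2]^{-1}$. These weights sum to at most one.

Call $z$ \emph{light} if $\PP(z_n=z)<\mathrm e^{-\ell_n}w(z)$. The probability that $z_n$ is light is at most $\mathrm e^{-\ell_n}$. Also, a Chernoff bound for $\xi_t$ in the direction of $\nabla f(x_t)$ gives $\|\nabla f(x_t)\|\le\|g_t\|+\sigma\sqrt{2\ell_t}$, except with probability $\mathrm e^{-\ell_t}$. Now $\sum_n\mathrm e^{-\ell_n}=\alpha/2$. Hence, with probability at least $1-\alpha$, no $z_n$ is light and $\|\nabla f(x_t)\|\le M_n$ for all $t\le n$.

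Fix an outcome in this event and a time $n$. Since $L\|x_t\|\le nM_n/2$, smoothness gives $L|h_t|\le n^2M_n^2$. Thus all listed coordinates are at most $n^2M_n^2$ in absolute value. As $M_n^2\ge2\sigma^2$, the realized value $z$ of $z_n$ satisfies $1+|z_i|\le2n^2M_n^2/\sigma^2$. Therefore
\[
\log\frac1{\PP(z_n=z)}\le\ell_n+12n^2\log\frac{2nM_n}\sigma .
\]
Apply Lemma~\ref{lem:model} with $A=\{z_n=z\}$. The resulting model has bias at most $\rho_n$. The realized coordinates and their conditional expectations given $A$ lie in one cube of side $\sigma^2$, so~\eqref{eq:Cn} holds. This proves part (i).

\medskip\noindent\textbf{Step 3: Realizing a model on a tree.}
Take an $L_0$-admissible model with zero bias, Gram matrix $\Gamma$ and profile $(a,h)$. Put $E_k=P_k-P_{k-1}$. After restricting to the span of the vectors $E_k\mg_t$ and $E_k\mb_t$, we may assume $\dim H\le2n(n+1)$. Let $\delta>0$ be the largest number satisfying
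\[
\delta\le\tfrac14(1-L_0/L),\qquad 16\,\delta\max_t\Gamma_{tt}\le\sigma^2 .
\]
Lemma~\ref{lem:code} provides a finite alphabet and unit vectors $u_\nu\in\R^m$, with $m\lesssim n\delta^{-3}$, indexed by the words of length at most $n$. For a word $\omega$ of length $n$ with prefixes $\omega|k$, define the linear isometry
\[
J_\omega:H\to\R^m\otimes H,\qquad J_\omega\my:=\sum_{k=0}^nu_{\omega|k}\otimes E_k\my .
\]

We claim that the triples $(J_\omega\mx_t,J_\omega\mb_t,\varphi_t)$, over all $\omega$ and $t$, satisfy~\eqref{eq:interp}. Suppose the longest common prefix of $\omega$ and $\omega'$ has length $k$. Lemma~\ref{lem:code}(a) and the Cauchy--Schwarz inequality give
\[
\big|\ip{J_\omega\my}{J_{\omega'}\mz}-\ip{\my}{P_k\mz}\big|\le\delta\|P_k^\perp\my\|\,\|P_k^\perp\mz\|.
\]
Let $\tilde D,\tilde B,\tilde T$ be the counterparts of $D,B,T$ for the triples indexed by $(\omega,i)$ and $(\omega',j)$, where $i\le j$. By~\eqref{eq:D} and~\eqref{eq:lip},
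\[
|\tilde D-D|\le\delta D,\qquad|\tilde B-B|\le\delta L_0^2D,\qquad|\tilde T-T|\le\delta L_0D/2 .
\]
Using~\eqref{eq:mono} and the choice of $\delta$, we obtain
\[
4L|\tilde T|+\tilde B\le LL_0(1+3\delta)D\le L^2(1-\delta)D\le L^2\tilde D .
\]
This proves the claim. Let $f$ be an $L$-smooth interpolant on $\R^m\otimes H$ that satisfies~\eqref{eq:inf}.

Now draw $\omega$ uniformly. Let $g_t=J_\omega\mg_t$ for $t\le n$, and use exact gradients afterwards. Then $x_t=J_\omega\mx_t$ and $\nabla f(x_t)=J_\omega\mb_t$. Since $J_\omega$ is an isometry, the Gram matrix is $\Gamma$ and the profile is $(a,h)$ for every $\omega$.

It remains to check the noise. The gradients before time $t$ depend only on $\omega|t-1$, and zero bias gives $\xi_t=u_{\omega|t}\otimes\mxi_t$. For $U\in\R^m\otimes H$ we can write $\ip U{\xi_t}=\ip{w}{u_{\omega|t}}$, where $w$ is deterministic and $\|w\|^2\le\|U\|^2\|\mxi_t\|^2\le\|U\|^2\Gamma_{tt}$. By Lemma~\ref{lem:code}(b), given $\omega|t-1$ this variable is centered and its exponential has mean at most $\exp(\sigma^2\|U\|^2/2)$. Assumption~\ref{as:noise} follows from the tower property.

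On this instance, a confidence set that omits $(a,h)$ at $\Gamma$ fails with probability one. This proves part (ii).

\medskip\noindent\textbf{Step 4: Removing the bias.}
Write $M=M_n$, $\rho=\rho_n$ and $\theta=n\sigma^2/\gamma$. Since $\gamma\le M^2$, the hypothesis on $\chi$ gives
\begin{equation}
\label{eq:small}
M\sqrt\rho\le\gamma/8,\qquad\rho\le\gamma/64,\qquad\sigma^2/\gamma\le\theta\le1/128 .
\end{equation}
Take a model witnessing $(a,h)\in\CS_n$. Call its Gram matrix $\Gamma'$, and put $\bm\delta_t=P_{t-1}\mg_t-\mb_t$. Then $\|\mg_t\|\le M$ and $\|\bm\delta_t\|\le\sqrt\rho$. For $t<n$,
\begin{equation}
\label{eq:sep}
\|\mxi_t\|^2=\|\mg_t\|^2-\|\mb_t+\bm\delta_t\|^2\ge\Gamma_{tt}-a_t-2\sigma^2-2M\sqrt\rho\ge\gamma/2 .
\end{equation}

We have $\Gamma'\preceq\Gamma+n\sigma^2I\preceq(1+\theta)\Gamma$. With $c=(1+\theta)^{-1/2}$, the matrix $\Gamma-c^2\Gamma'$ is therefore the Gram matrix of some vectors $\mz_t\in\R^n$, and $\|\mz_t\|^2\le\theta M^2+\sigma^2\le2\theta M^2$. Adjoin this copy of $\R^n$ orthogonally to every $H_k$, and set
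\[
\tilde\mg_t=c\mg_t+\mz_t,\qquad\tilde\mb_t=c\mb_t+c\bm\delta_t+\mz_t,\qquad\tilde\varphi_t=c^2\varphi_t .
\]
The new model has Gram matrix $\Gamma$ and zero bias, and $\|\tilde\mb_t-c\mb_t\|\le\chi$.

Consider a triple $(k,i,j)$. If $i=j$ and $k\ge j-1$, then $\tilde D=\tilde B=\tilde T=0$. Otherwise $j\ge2$, and by~\eqref{eq:D} and~\eqref{eq:sep},
\[
\tilde D^{1/2}\ge c\,\eta_{j-1}\|\mxi_{j-1}\|\ge\tfrac12\sqrt\gamma\,\min_t\eta_t .
\]
Thus $\chi\le\mu\tilde D^{1/2}$, where $\mu:=(L'-L)/8$. If the gradients in the new model were $c\mb_t$, the three quantities would be $\tilde D\ge c^2D$, $c^2B$ and $c^2T$. Moving each gradient by at most $\chi$ gives
\[
|\tilde T|\le c^2|T|+\mu\tilde D,\qquad \tilde B\le\big(c\sqrt B+2\mu\tilde D^{1/2}\big)^2\le c^2B+4\mu(L+\mu)\tilde D .
\]
By~\eqref{eq:mono}, $4L'|\tilde T|+\tilde B\le L'(L+8\mu)\tilde D=L'^2\tilde D$. So the new model is $L'$-admissible.

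Its profile satisfies $\big|\|\tilde\mb_t\|-\sqrt{a_t}\big|\le\chi+(1-c)\|\mb_t\|+\sigma\le3\chi$, because $(1-c)\|\mb_t\|\le\theta M\le\chi$ and $\sigma\le\chi$. Also $|\tilde\varphi_t-h_t|\le\sigma^2/L+\theta|h_t|$.

For the last assertion, note that any model witnessing a point of $\CS_n$ satisfies, for $t<n$,
\[
\|\mb_t+\bm\delta_t\|^2=\ip{\mg_t}{\mg_{t+1}}+\ip{\mg_t}{\mb_t-\mb_{t+1}}+\ip{\mg_t}{\bm\delta_t-\bm\delta_{t+1}}.
\]
With~\eqref{eq:Cn} and~\eqref{eq:lip}, this gives $a_t\le\Gamma_{t,t+1}+L\eta_t\Gamma_{tt}+3\sigma^2+4M\sqrt\rho+\rho$. By~\eqref{eq:small}, the last three terms sum to less than $\gamma$. This proves part (iii). \hfill$\square$

\subsection{Clarifying remarks and intuition}

\begin{remark}[Why two replicas suffice]
The tree in Step 3 has exponentially many nodes. However, \eqref{eq:interp} involves only two nodes at a time. Up to the error $\delta$, the geometry of a pair depends only on the two depths and the branching time. This leaves $O(n^3)$ constraints. \hfill$\clubsuit$
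\end{remark}

\begin{remark}[How a gradient is hidden]
A persistent gradient makes successive stochastic gradients positively correlated. Positive curvature makes them negatively correlated, by as much as $L\eta_t\|g_t\|^2$. To make these effects cancel at every lag, we keep the vectors $\mg_t$ fixed and enlarge the filtration, so that a small part of the future noise becomes predictable. That part is reclassified as gradient, and nothing observable changes. This is a Hilbert space version of the classical enlargement of filtrations~\cite{jeulin}. The work lies in showing that the new drift is the gradient of a smooth function, with the same values as before. \hfill$\clubsuit$
\end{remark}

\subsection{Proof of Theorem~\ref{thm:closed}}

In a model with zero bias, put $v_t=\|\mxi_t\|^2$, so that $\Gamma_{tt}=\|\mb_t\|^2+v_t$. For $s<n$ we have $\ip{\mg_s}{\mb_s}=\|\mb_s\|^2$ and $\ip{\mg_s}{\mb_{s+1}}=\Gamma_{s,s+1}$. If the model is $L$-admissible, \eqref{eq:lip} yields
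\begin{equation}
\label{eq:pflug}
\big|\Gamma_{s,s+1}-\|\mb_s\|^2\big|\le L\eta_s\Gamma_{ss}.
\end{equation}
Consequently, for every $s\le n$,
\begin{equation}
\label{eq:q}
\|\mb_s\|^2\le q_s\le2\|\mb_s\|^2+2\lambda_sv_s .
\end{equation}
Part (i) follows from the first inequality and~\eqref{eq:lip}. For part (ii), fix an $(L/2)$-admissible model with zero bias, Gram matrix $\Gamma$ and profile $(a,h)$.

\medskip\noindent\textbf{Step 1: The size of the hidden gradient.}
Put $c=1/64$ and define
\[
\psi_t:=\min_{s\le n}\big\{\sqrt{\lambda_sv_s}+L\|\mx_t-\mx_s\|\big\},\qquad r_t:=c\,\big(\psi_t-2\|\mb_t\|\big)_+ .
\]
Taking $s=t$ in the minimum, and using~\eqref{eq:lip} with constant $L/2$, we find
\begin{equation}
\label{eq:r}
r_t^2\le c^2\lambda_tv_t,\qquad|r_i-r_j|\le2cL\|\mx_i-\mx_j\| .
\end{equation}
For $p\le j$, let $\Theta_{p,j}:=\prod_{s=p}^{j-1}\sqrt{1-\lambda_s}$. The next lemma compares $r_j$ with the separation between replicas.

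\begin{lemma}
\label{lem:window}
For $1\le p\le j\le n$, we have $r_j\sqrt{1-\Theta_{p,j}^2}\le13cL\|P_{p-1}^\perp\mx_j\|$.
\end{lemma}
\begin{proof}
We may assume $p<j$. Let $p'\ge p$ be the smallest index such that $\Lambda:=\sum_{s=p'}^{j-1}\lambda_s\le1$. Each term is at most $1/2$, so $p'<j$, and either $p'=p$ or $\Lambda>1/2$. In both cases $1-\Theta_{p,j}^2\le2\Lambda$. Put $N^2:=\sum_{s=p'}^{j-1}\eta_s^2v_s$. By orthogonality, any sum of the vectors $\eta_s\mxi_s$ over part of this window has norm at most $N$.

First let $R:=\max_{p'\le s\le j}\|\mx_j-\mx_s\|$. The recursion and~\eqref{eq:lip} give $R\le(\|\mb_j\|+LR/2)/L+N$, so $LR\le2\|\mb_j\|+2LN$. Since $\sum_s\lambda_s(\lambda_sv_s)=L^2N^2$ over the window, some $s$ in it has $\lambda_sv_s\le L^2N^2/\Lambda$. Therefore
\begin{equation}
\label{eq:psi}
\psi_j-2\|\mb_j\|\le LN/\sqrt\Lambda+2LN\le3LN/\sqrt\Lambda .
\end{equation}

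Next let $Y_s:=\|P_{p'-1}^\perp\mx_s\|$ and $A_s:=\frac12\sum_{u=p'}^{s-1}\lambda_uY_u$, for $p'\le s\le j$. We have
\[
P_{p'-1}^\perp\mx_s=-\sum_{u=p'}^{s-1}\eta_u\big(P_{p'-1}^\perp\mb_u+\mxi_u\big).
\]
By~\eqref{eq:lip}, $Y_s\le N+A_s$ and $Y_j\ge N-A_j$. The first inequality gives $N+A_{s+1}\le(1+\lambda_s/2)(N+A_s)$ for $s<j$. Thus $A_j\le(\mathrm e^{1/2}-1)N\le2N/3$, and
\[
N\le3Y_j\le3\|P_{p-1}^\perp\mx_j\| .
\]
Combine this with~\eqref{eq:psi} and $1-\Theta_{p,j}^2\le2\Lambda$, and use $9\sqrt2<13$.
\end{proof}

\noindent\textbf{Step 2: Enlarging the filtration.}
Let $\kappa_t=r_t^2/v_t$ and $\bm e_t=\mxi_t/\sqrt{v_t}$, both interpreted as zero if $v_t=0$. By~\eqref{eq:r}, $\kappa_t\le c^2\lambda_t$. Adjoin orthonormal vectors $\bm\zeta_1,\dots,\bm\zeta_n$ orthogonal to $H$. Starting from $\my_{n+1}=0$, define backwards
\begin{equation}
\label{eq:y}
\my_t:=\sqrt{\kappa_t}\,\bm e_t+\sqrt{\lambda_t-\kappa_t}\,\bm\zeta_t+\sqrt{1-\lambda_t}\,\my_{t+1}.
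\end{equation}
Recall that $\lambda_n=1$. By induction, for $t\le n$ the vector $\my_t$ has unit norm and is orthogonal to $H_{t-1}$ and to $\bm\zeta_1,\dots,\bm\zeta_{t-1}$. Moreover, $\ip{\my_p}{\my_j}=\Theta_{p,j}$ for $p\le j\le n$. Put
\[
\tilde H_k:=H_k\oplus\operatorname{span}(\bm\zeta_1,\dots,\bm\zeta_k)\oplus\operatorname{span}(\my_{k+1}),\qquad\tilde\mb_t:=\mb_t+r_t\my_t,
\]
and leave $\mg_t$ and $\varphi_t$ unchanged.

By~\eqref{eq:y}, the spaces $\tilde H_k$ are nested. Since $\ip{\mg_t}{\my_t}=\sqrt{\kappa_tv_t}=r_t$, we have $\tilde P_{t-1}\mg_t=\tilde\mb_t$. This is therefore a model with zero bias and Gram matrix $\Gamma$. Its profile is $(\tilde a,h)$, where $\tilde a_t=a_t+r_t^2\le a_t+\lambda_t\Gamma_{tt}$.

\medskip\noindent\textbf{Step 3: Checking admissibility.}
It suffices to consider triples with $k<i\le j$. Put $p=k+1$, $\my=\my_p$ and $w=(1-\Theta_{p,j}^2)^{1/2}\le1$. Unrolling~\eqref{eq:y} shows that the projection of $\my$ onto $H_{j-1}$ is $\sum_{s=p}^{j-1}\Theta_{p,s}\sqrt{\kappa_s}\,\bm e_s$. This vector is orthogonal to $H_k$, and its squared norm is at most $c^2\sum_{s=p}^{j-1}\Theta_{p,s}^2\lambda_s=c^2w^2$. Hence
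\begin{equation}
\label{eq:overlap}
|\ip{\my}{\mz}|\le cw\|P_k^\perp\mz\|\qquad\text{for }\mz\in\{\mx_i,\mx_j,\mb_i,\mb_j\}.
\end{equation}
By Lemma~\ref{lem:window}, \eqref{eq:D} and~\eqref{eq:r},
\begin{equation}
\label{eq:rw}
|r_i-r_j|\le3cL\sqrt D,\qquad r_jw\le13cL\sqrt D,\qquad r_iw\le16cL\sqrt D .
\end{equation}
We also have $\tilde P_k\mz=P_k\mz+\ip{\mz}{\my}\my$ for $\mz\in H$, and $\tilde P_k\my_t=\Theta_{p,t}\my$ for $p\le t\le n$. We now bound the three quantities in turn.

\emph{Distances.} By~\eqref{eq:overlap} and~\eqref{eq:D},
\[
\tilde D=D-2\ip{\mx_i}{\my}\ip{\mx_j}{\my}\ge(1-c^2)D .
\]

\emph{Gradients.} The triangle inequality gives $\tilde B^{1/2}\le B_1^{1/2}+B_2^{1/2}$, where $B_1$ and $B_2$ are the squared replica distances of the old and the hidden gradients in the new filtration. They satisfy
\begin{align*}
B_1&=B-2\ip{\mb_i}{\my}\ip{\mb_j}{\my}\le B+c^2L^2D/4\le(1+c^2)L^2D/4,\\
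B_2&=(r_i-r_j)^2+2r_ir_j(1-\Theta_{p,i}\Theta_{p,j})\le(r_i-r_j)^2+2r_ir_jw^2\le425c^2L^2D .
\end{align*}
Here we used $\Theta_{p,i}\ge\Theta_{p,j}$ and~\eqref{eq:rw}. It follows that $\tilde B\le B+(21c+426c^2)L^2D$.

\emph{Function values.} Since $\ip{\my_t}{\mx_t}=0$, only the cross terms in $T$ change:
\[
2(\tilde T-T)=\big(\ip{\mb_i}{\my}+r_i\Theta_{p,i}\big)\ip{\my}{\mx_j}-\big(\ip{\mb_j}{\my}+r_j\Theta_{p,j}\big)\ip{\my}{\mx_i}.
\]
By~\eqref{eq:lip}, \eqref{eq:overlap} and~\eqref{eq:rw}, the absolute value of the right side is at most $(\frac12+16+13)c^2LD$. So $|\tilde T-T|\le15c^2LD$.

By~\eqref{eq:mono}, $4L|T|+B\le L^2D/2$. Adding the bounds gives
\[
4L|\tilde T|+\tilde B\le\big(\tfrac12+21c+486c^2\big)L^2D\le0.95L^2D\le(0.99L)^2\tilde D .
\]
Thus the new model is $0.99L$-admissible.

\medskip\noindent\textbf{Step 4: Comparison with $\Phi_t$.}
Let $s$ attain the minimum that defines $\psi_t$. By~\eqref{eq:q} and~\eqref{eq:lip},
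\[
\Phi_t\le\sqrt2\,\|\mb_s\|+\sqrt{2\lambda_sv_s}+L\|\mx_t-\mx_s\|\le\sqrt2\,\|\mb_t\|+2\psi_t\le6\|\mb_t\|+128\,r_t .
\]
By the Cauchy--Schwarz inequality, the right side is at most $129(\|\mb_t\|^2+r_t^2)^{1/2}=129\sqrt{\tilde a_t}$. \hfill$\square$

\appendix
\section{Additional proofs}

In this appendix, $b_t$ denotes the true gradient $\nabla f(x_t)$ along a run.

\subsection{Proof of Proposition~\ref{prop:sharp}}

\emph{Upper bound.} For the triple $(n,t,t+1)$ we have $D=\eta^2v$. Since $\ip{\mb_t}{\mg_t}=a_t$ and $\ip{\mb_{t+1}}{\mg_t}=0$, we also have $T=h_t-h_{t+1}-\eta a_t/2$ and $B\ge a_t^2/v$. The inequality $-4LT+B\le L^2D$ implies
\[
\Big(1+\frac{a_t}{\lambda v}\Big)^2\le2+\frac{4L(h_t-h_{t+1})}{\lambda^2v}.
\]
Average over $t<n$ and apply Jensen's inequality.

\medskip\noindent\emph{Lower bound.} Scaling vectors by $\sqrt v$ and values by $v$ preserves admissibility, so take $v=1$. Put $u_*=\sqrt2-1$, $\kappa=u\lambda$ and $\theta=\sqrt{1-\kappa}$. Let $\mg_1,\dots,\mg_n,\my_{n+1}$ be orthonormal, and define
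\[
\my_t=\sqrt\kappa\,\mg_t+\theta\my_{t+1},\qquad H_k=\operatorname{span}(\mg_1,\dots,\mg_k,\my_{k+1}),\qquad\mb_t=\sqrt\kappa\,\my_t,\qquad\varphi_t=0 .
\]
This model has zero bias and the required profile.

For $k<i\le j$, put $p=\theta^{i-k-1}$ and $r=\theta^{j-k-1}$. The vector $\mb_i$ is orthogonal to $\mg_1,\dots,\mg_{i-1}$, and
\[
\ip{\my_{k+1}}{\mb_i}=\sqrt\kappa\,p,\qquad\ip{\my_{k+1}}{\mx_i}=-\eta\sqrt\kappa\,\frac{1-p}{1-\theta}.
\]
The same holds with $(j,r)$ in place of $(i,p)$. Therefore
\[
B=2\kappa(1-pr),\qquad|T|=\frac{\eta(1+\theta)}2(p-r),\qquad
\frac D{\eta^2}=\frac{\log(pr)}{\log\theta}-\frac{2(1+\theta)^2}{\kappa}(1-p)(1-r).
\]
Let $Y=-2\log(pr)$ and $F=Y-8(1-p)(1-r)$. Lemma~\ref{lem:elem} gives
\[
F\ge4u_*(p-r)+2u_*^2(1-pr).
\]
Since $1-pr\ge(1-p)(1-r)$, this implies $Y\le(1+4/u_*^2)F\le25F$. Using $-\log(1-\kappa)\le\kappa/(1-\kappa)$, we get $\kappa D/\eta^2\ge F-\kappa Y\ge(1-25\kappa)F$. For $\kappa<1/25$ it follows that
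\[
4L|T|+B\le\frac{\lambda^2}\kappa\big(4u(p-r)+2u^2(1-pr)\big)\le\frac{u}{u_*(1-25\kappa)}L^2D .
\]
For small $\lambda$ the right side equals $L_0^2D$ with $L_0<L$. The model is then $L_0$-admissible. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:online}}

\emph{Part (i).} Chernoff bounds and a union bound show that, with probability at least $1-\alpha$, we have $|\ip{b_s}{\xi_s}|\le e_s\|b_s\|$ and $|\ip{g_s}{\xi_{s+1}}|\le e_s\|g_s\|$ for all $s$. The first inequality gives $\|b_s\|\le\|g_s\|+e_s$. The second claim follows from smoothness and the identity
\[
\|b_s\|^2-\ip{g_s}{g_{s+1}}=\ip{g_s}{b_s-b_{s+1}}-\ip{g_s}{\xi_{s+1}}-\ip{b_s}{\xi_s}.
\]

\noindent\emph{Part (ii).} Fix $s$, and let $u$ be an $\F_{s-1}$-measurable unit vector with $\ip u{b_s}=\|b_s\|$. Put $N_t=\sum_{j=s}^{t-1}\eta_j\ip u{\xi_j}$. Conditionally on $\F_{s-1}$, mix the supermartingales $\exp(\vartheta N_t-\vartheta^2\sigma^2V_{s,t}/2)$ over $\vartheta\sim N(0,\sigma^{-2}\eta_s^{-2})$. This gives the nonnegative supermartingale
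\[
\Big(\frac{\eta_s^2}{V_{s,t}+\eta_s^2}\Big)^{1/2}\exp\Big(\frac{N_t^2}{2\sigma^2(V_{s,t}+\eta_s^2)}\Big),
\]
with initial value one. Apply Ville's inequality at level $\alpha/(s(s+1))$, use $V_{s,t}\ge\eta_s^2$, and sum over $s$. With probability at least $1-\alpha$, $|N_t|\le Z_{s,t}$ for all $s<t$. On this event,
\[
R_{s,t}\ge\ip u{x_s-x_t}\ge S_{s,t}\big(\|b_s\|-LR_{s,t}\big)-Z_{s,t}.
\]
Rearrange and use $\|b_t\|\le\|b_s\|+LR_{s,t}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}

For $t\ge4/(L\eta_0)^2$, put $s=t-\lfloor1/(8L\eta_t)\rfloor$. Then $t/2\le s<t$. Dropping the subscripts $s,t$, we have
\[
\frac1{16L}\le S\le\frac1{4L},\qquad\frac V{S^2}\le23L\eta_t,\qquad\frac V{\eta_s^2}\le t .
\]
Let $\Xi=\max_{s<j\le t}\|\sum_{i=s}^{j-1}\eta_i\xi_i\|$. Doob's inequality gives $\E\Xi^2\le4vV$. Smoothness gives $R\le S(\|b_t\|+2LR)+\Xi$, so $R\le2S\|b_t\|+2\Xi$. Hence $W_t\le3\|b_t\|+Y_t$, where
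\[
Y_t:=\frac{3\Xi+Z}S\qquad\text{satisfies}\qquad\E Y_t^2\lesssim L\eta_t\big(v+\sigma^2\log(t/\alpha)\big).
\]
If $\tau_\varepsilon>t$, then $\|b_t\|>\varepsilon/6$ or $Y_t>\varepsilon/2$. Markov's inequality proves the first claim.

For the second claim, smoothness and $L\eta_t\le1/2$ give $\E f(x_{t+1})\le\E f(x_t)-\frac12\eta_t\E\|b_t\|^2+\frac12L\eta_t^2v$. Summing shows that some $t\in[n/2,n]$ satisfies
\[
\E\|b_t\|^2\lesssim\frac{\Delta+L\eta_0^2v\log n}{\eta_0\sqrt n}.
\]
For this $t$, use $\PP(\tau_\varepsilon>n)\le\E W_t^2/\varepsilon^2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

All limits are taken as $d\to\infty$ and are uniform in $f$. Let $\Pi_t$ be the projection onto the span of $g_1,\dots,g_{t-1},b_t$. It is predictable and, for $t\le n$, has rank at most $n$. With probability tending to one,
\[
\big|\|\xi_t\|^2-v\big|\le d^{-1/4}v,\qquad\|\Pi_t\xi_t\|^2\le d^{-1/2}v\qquad\text{for all }t\le n .
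\]
On this event, $\|b_{t+1}\|\le\|b_t\|+\|g_t\|/8$ shows that all $\|b_t\|$ and $\|g_t\|$ with $t\le n$ are bounded independently of $d$ and $f$. For large $d$ we also have $\|g_t\|^2-a_t\ge v/2$ and $\|(I-\Pi_t)g_t\|^2\ge v/2$. The latter gives $\det\Gamma_m\ge(v/2)^m$ for $m\le n$. The entries are bounded, so $\Gamma_m\succeq\gamma I$ for some $\gamma\in(0,v/2]$ independent of $d$ and $f$.

Apply Theorem~\ref{thm:main}(i) and (iii) to the true profile, with smoothness $L/4$, variance proxy $v/d$ and level $1/d$. Then $\chi\to0$. With probability tending to one, therefore, $\I_{L/2}(\Gamma_m)\ne\varnothing$ for all $m\le n$.

Fix such an outcome and a time $m\le n$. Inequality~\eqref{eq:pflug} with constant $L/2$ gives $q_s\ge\frac12L\eta_s\|g_s\|^2$ for $s<m$, while $q_m=\|g_m\|^2$. Thus $\Phi_m^2\ge L\eta_nv/4$. By Theorems~\ref{thm:closed}(ii) and~\ref{thm:main}(ii), for every $\sigma>0$ there is an $(L,\sigma)$-instance that almost surely produces this same $\Gamma_m$ and has
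\[
\|\nabla f(x_m)\|\ge\sqrt{L\eta_nv}/258>\varepsilon .
\]
A dimension-free rule that stops at $\Gamma_m$ errs with probability one on that instance. So no valid rule stops there. \hfill$\square$

\section{Supporting lemmas}

The first lemma adapts the standard random construction of small-bias sets; see~\cite{NN}.

\begin{lemma}
\label{lem:code}
For $n\ge1$ and $\delta\in(0,1]$, there are a finite alphabet, an integer $m\lesssim n\delta^{-3}$, and unit vectors $u_\nu\in\R^m$, indexed by the words of length at most $n$, with the following properties.
\begin{enumerate}
\item[(a)] Distinct words of equal length satisfy $|\ip{u_\nu}{u_{\nu'}}|\le\delta$.
\item[(b)] If $\nu$ has length less than $n$ and $A$ is a uniformly random letter, then $\E u_{\nu A}=0$ and $\E\exp\ip w{u_{\nu A}}\le\exp(8\delta\|w\|^2)$ for all $w\in\R^m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K=2^q$ be the smallest power of two with $K\ge(4/\delta)\mathrm e^{1/(8\delta)}$. Use the alphabet $\mathbb F_2^q$, and let $m$ be the smallest integer exceeding $8\delta^{-2}\log(2K^n)$. Assign any unit vector to the empty word.

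For each length $k\ge1$, draw $z_1,\dots,z_m$ independently and uniformly from the words of length $k$ whose last letter is nonzero. Put $u_\nu=m^{-1/2}((-1)^{z_l\cdot\nu})_{l\le m}$. Summing over the last letter of $\nu$ gives zero. The inner product $\ip{u_\nu}{u_{\nu'}}$ depends only on $\nu-\nu'$. For $\nu\ne\nu'$ its mean is $0$ or $-1/(K-1)$, so at most $\delta/2$ in absolute value. By Hoeffding's inequality, (a) fails at length $k$ with probability at most $2K^k\mathrm e^{-m\delta^2/8}<1$. Fix a successful draw for each $k$.

For (b), let $\|w\|=1$. If $J$ letters $A$ satisfy $\ip w{u_{\nu A}}>\sqrt{2\delta}$, then summing their vectors gives $2\delta J^2\le J+\delta J^2$, so $J\le1/\delta$. The same holds for $-w$. Thus $Y=\ip w{u_{\nu A}}/\sqrt{8\delta}$ is centered and satisfies
\[
\E\mathrm e^{Y^2}\le\mathrm e^{1/4}+\frac2{\delta K}\mathrm e^{1/(8\delta)}\le2 .
\]
For $|s|\le1$, the inequality $\mathrm e^x\le x+\mathrm e^{x^2}$ and Jensen's inequality give $\E\mathrm e^{sY}\le2^{s^2}$. For $|s|\ge1$, the inequality $2sY\le s^2+Y^2$ gives $\E\mathrm e^{sY}\le\sqrt2\,\mathrm e^{s^2/2}$. Both bounds are at most $\mathrm e^{s^2}$, which proves (b).
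\end{proof}

\begin{lemma}
\label{lem:elem}
Let $u_*=\sqrt2-1$. For $0<r\le p\le1$,
\[
-\log(pr)\ge4(1-p)(1-r)+2u_*(p-r)+u_*^2(1-pr).
\]
\end{lemma}
\begin{proof}
Put $y=1-p$, $z=1-r$ and $\beta=4-u_*^2=1+2\sqrt2$. Since $u_*^2+2u_*=1$, the left side minus the right side equals
\[
-\log(1-z)-(1+\beta y)z-\log(1-y)+(4u_*-1)y .
\]
Minimizing over $z<1$ bounds this from below by
\[
\log(1+\beta y)-\log(1-y)-(6-2\sqrt2)y .
\]
This function vanishes at $y=0$. It is nondecreasing on $[0,1)$, because
\[
\frac1{1/\beta+y}+\frac1{1-y}\ge\frac4{1+1/\beta}=6-2\sqrt2 . \qedhere
\]
\end{proof}

\end{document}
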